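\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\doo}{\mathrm{do}}

\title{Bivariate Causal Discovery for Categorical Data with a Hidden Confounder: The Exact Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification with optimal label permutation (COLP) identifies the causal direction between two categorical variables that have no hidden common cause. We determine how much confounding it can tolerate. Let the cause and the effect have $S,L\ge5$ categories, let a hidden confounder have $K$ states, and let both mechanisms be probit COLP regressions with unknown label orders. We prove that the direction is identifiable for almost all parameters if and only if $K\le\lceil (S-2)(L-1)/3\rceil$. If also $K\le\lceil (S-1)(L-2)/3\rceil$, the contingency table determines the joint distribution of all three variables, and hence the causal effect, without an instrument or a proxy. A $10\times10$ table thus tolerates 24 hidden states but not 25. A penalized likelihood consistently recovers the direction, the number of states, and the effect. The proof combines functional transcendence of the normal distribution function with a counting argument on the cells of the table.
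\end{abstract}

\section{Introduction}

An association between two observed variables can come from an effect of one on the other, from a hidden common cause, or from both. For continuous data, linear non-Gaussian models can recover the causal direction in the presence of hidden causes \citep{hoyer08,chen25}. These methods rely on sums and cumulants, which have no meaning for category labels.

For categorical data without confounding, the direction can be identified from discrete additive noise \citep{peters10}, a hidden compact representation \citep{cai18}, low-entropy noise \citep{compton20}, or ordinal regression \citep{nimallick22}; see \citet{mishra26} for mixed data. The COLP model of \citet{ni22} extends ordinal regression to nominal variables by making the order of the labels a parameter. Both \citet{nimallick22} and \citet{ni22} found in simulations that the direction was still recovered after a categorical confounder was hidden, and both left the theory open. Hidden confounding in discrete data remains on the research agenda of the review by \citet{ni26}.

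Existing work on discrete confounders answers different questions. A confounder with few states can be distinguished from a direct link \citep{janzing11}, in particular when it has fewer states than either observed variable \citep{zjawin21}. \citet{chalupka16} classify confounded and unconfounded structures using a prior on the mechanisms. Identification of latent classes or causal effects usually draws on further observed variables \citep{allman09,allman15}, such as proxies \citep{miao18} or instruments \citep{deng26}.

In this paper, we solve the confounding problem of \citet{ni22} for the probit link and tables with at least five rows and five columns. We find the exact number of hidden states up to which the direction is generically identifiable. It is about one third of the number of \emph{cells}, so the confounder may have many more states than either observed variable. Up to a similar threshold, the causal effect and the confounder itself are identifiable. The same thresholds hold for suitable arbitrarily small perturbations of any symmetric analytic link.

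The main tool is a lemma of Ax--Schanuel type for the normal distribution function. We prove it by the method of \citet{ax71}, using the Maurer--Cartan equations as in \citet{blazquez21}. Ax's theorem was recently applied to the modes of Gaussian mixtures by \citet{amendola26}. Our use of such a lemma is to turn global identifiability into a question about the dimension of one linear space of tables. For the converse, we specialize tangent spaces to coordinate subspaces, an idea from the study of secant varieties \citep{cgg02,draisma08}.

\section{Proposed Method}

Section \ref{sec:model} adds a confounder to COLP, Section \ref{sec:disc} sets out the competing causal models, and Section \ref{sec:id} states the results.

\subsection{COLP with a Hidden Confounder}\label{sec:model}

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$ be observed, and let $Z\in\{1,\dots,K\}$ be a hidden cause of both. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. When $X\to Y$, the model is
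\begin{align}
P(Z=k)&=w_k>0,\nonumber\\
P(X=s\mid Z=k)&=\Phi(\eta_{\pi(s)}-u_k)-\Phi(\eta_{\pi(s)-1}-u_k),\label{eq:one}\\
P(Y=\ell\mid X=s,Z=k)&=\Phi(\gamma_{\sigma(\ell)}-\beta_s-v_k)-\Phi(\gamma_{\sigma(\ell)-1}-\beta_s-v_k).\label{eq:two}
\end{align}
Here $\pi$ and $\sigma$ are unknown permutations of the labels. The thresholds are strictly increasing, with $\eta_0=\gamma_0=-\infty$ and $\eta_S=\gamma_L=\infty$. The coefficients $u_k,v_k,\beta_s$ are real, and we remove the location redundancies by setting $\eta_1=\gamma_1=\beta_1=0$. Thus each observed variable follows a COLP regression on the dummy variables of its parents.

For $K=1$, the distribution of $X$ is an arbitrary positive one, and we recover the model of \citet{ni22}. For $K>1$, the causal effect
\begin{equation}\label{eq:do}
P(Y=\ell\mid \doo(X=s))=\sum_{k=1}^K w_k\,P(Y=\ell\mid X=s,Z=k)
\end{equation}
differs in general from $P(Y=\ell\mid X=s)$.

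\subsection{Causal Discovery under Confounding}\label{sec:disc}

Call this model $M_0(K)$, and let $M_1(K)$ be the model with the roles of $X$ and $Y$ exchanged:
\[
M_0(K):\ X\to Y,\ \ X\leftarrow Z\to Y\qquad\text{vs}\qquad M_1(K):\ Y\to X,\ \ X\leftarrow Z\to Y .
\]
Only the $S\times L$ table of probabilities $P(X=s,Y=\ell)$ is observed. Each model contains pure confounding, obtained by setting the direct coefficients to zero. Each also produces all the tables of its versions with fewer states, because a state can be split into identical copies.

The two models have $d_0=3K+2S+L-6$ and $d_1=3K+2L+S-6$ continuous parameters, and the table has $SL-1$ degrees of freedom. Note that
\begin{equation}\label{eq:count}
\begin{aligned}
SL-1-d_0&=(S-1)(L-2)-3(K-1),\\
SL-1-d_1&=(S-2)(L-1)-3(K-1).
\end{aligned}
\end{equation}

\subsection{Identifiability}\label{sec:id}

We begin with the idea behind the results. Having fewer parameters than the table does not by itself give identifiability. One small model may lie inside another, and an unrestricted mixture of two product distributions is not identifiable however large the table is.

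Suppose that a rival model reproduces the true table on an open set of true parameters. Imagine changing the value of $\Phi$ at just one of the points where the true model evaluates it. The values of $\Phi$ satisfy so few algebraic relations that the rival must be able to follow this change, to first order, by moving its own parameters. Such changes can move the table in every direction, which a rival with too few parameters cannot do. Its only escape is to evaluate $\Phi$ at the same points as the true model. But then the change moves mass within a row under $X\to Y$, and mostly within a column under $Y\to X$. We show that these discrepancies are still too many to absorb.

Below, ``almost all'' refers to Lebesgue measure on the continuous parameters, for every choice of $\pi$ and $\sigma$. No genericity is required of the rival, and its label orders are arbitrary.

\begin{Thm}[Causal direction]\label{thm:dir}
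Let $S,L\ge5$ and $K\ge1$.
\begin{itemize}
\item[(a)] If $3(K-1)<(S-2)(L-1)$, then for almost all parameters of $M_0(K)$, no parameter of $M_1(K)$ gives the same table.
\item[(b)] If $3(K-1)\ge(S-2)(L-1)$, there is a nonempty open set of parameters of $M_0(K)$ whose tables are also given by $M_1(K)$.
\end{itemize}
\end{Thm}

The condition in (a) is the same as $K\le\lceil(S-2)(L-1)/3\rceil$. By \eqref{eq:count}, generic identifiability of the direction fails exactly when the reversed model has at least as many parameters as the table. Part (a) also excludes pure confounding with at most $K$ states.

\begin{Thm}[Causal effect]\label{thm:eff}
Let $S,L\ge5$ and $K\ge2$.
\begin{itemize}
\item[(a)] If $3(K-1)<(S-1)(L-2)$, the following holds for almost all parameters of $M_0(K)$. Every parameter of $M_0(K)$ with the same table gives the same distribution of $(X,Y,Z)$, up to relabeling $Z$, and has the same orders $\pi$ and $\sigma$, each up to reversal. In particular, the causal effect \eqref{eq:do} is identified, and $M_0(K-1)$ does not give the table.
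\item[(b)] If $3(K-1)>(S-1)(L-2)$, the causal effect is not identified within $M_0(K)$ on a nonempty open set of parameters.
\end{itemize}
\end{Thm}

All proofs follow the references. When both parts (a) apply, the true model is the unique explanation of the table with the fewest hidden states, so $K$ need not be known. For $i\in\{0,1\}$ and $k\ge1$, fix a compact set $\Theta_{i,k}$ of parameters of $M_i(k)$, label orders included. Given independent observations $(x_1,y_1),\dots,(x_n,y_n)$, let $(\hat\imath,\hat K,\hat\theta)$ maximize
\[
\sum_{j=1}^n\log P_\theta(X=x_j,Y=y_j)-k\log n
\qquad\text{over } i,\ k,\text{ and }\theta\in\Theta_{i,k}.
\]

\begin{Thm}[Consistency]\label{thm:cons}
Let $S,L\ge5$ and $3(K-1)<\min\{(S-2)(L-1),(S-1)(L-2)\}$. For almost all true parameters in $\Theta_{0,K}$, the probability that $(\hat\imath,\hat K)=(0,K)$ tends to one, and the fitted causal effect converges in probability to \eqref{eq:do}.
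\end{Thm}

Finally, the thresholds are not a peculiarity of the probit link.

\begin{Thm}[Other links]\label{thm:link}
Fix $S,L,K$. Let $F$ be a real analytic distribution function with $F'>0$ and $F(-t)=1-F(t)$. For almost all $\xi\in(0,\infty)^{2KSL}$, Theorems \ref{thm:dir}--\ref{thm:cons} hold with $\Phi$ replaced by
\[
F_\xi(t)=F\Big(t+\sum_{j=1}^{2KSL}\xi_j\,t^{2j+1}\Big).
\]
\end{Thm}

\section{Examples}

For square tables, the conditions in Theorems \ref{thm:dir}(a) and \ref{thm:eff}(a) coincide. Table \ref{tab} gives the resulting values.

\begin{table}[h]
\centering
\caption{Largest number of hidden states for which the direction and the effect are both generically identifiable.}\label{tab}
\begin{tabular}{|l|ccccc|}\hline
Number of categories $S=L$&5&6&7&10&20\\\hline
Number of hidden states $K$&4&7&10&24&114\\\hline
\end{tabular}
\end{table}

The confounded simulations of \citet{nimallick22} and \citet{ni22} use five categories. With $S=L=K=5$, both models have 24 parameters, exactly as many as the table. This is the first value of $K$ at which generic identifiability fails. With four hidden states, the direction and the effect are identifiable almost everywhere. With five, some open set of true parameters can be reproduced exactly in the wrong direction.

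\section{Conclusion}

A single contingency table can determine a causal direction, a causal effect, and a confounder with quadratically many states. Several questions remain. First, we have not treated variables with three or four categories, or the case of equality in Theorem \ref{thm:eff}. Second, Theorem \ref{thm:link} covers links arbitrarily close to the logistic, but not the logistic link itself, for which the analogue of Lemma \ref{lem:ax} is false. Third, as usual for latent class models, we compare the truth with rivals that have no more states than it does. Fourth, identification rests on the link being known, and we give no finite-sample rates.

\section*{A Transcendence Lemma}

Let $U\subset\R^D$ be connected and open, with coordinates $\theta_1,\dots,\theta_D$. Let $\M$ be the fraction field of the ring of complex-valued real analytic functions on $U$. A \emph{derivation} is a $\C$-linear map $\delta:\M\to\M$ satisfying the product rule. It obeys the chain rule for polynomials, but it need not do so for transcendental functions.

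\begin{Lem}\label{lem:ax}
Let $t_1,\dots,t_J$ be nonconstant real-valued analytic functions on $U$, with $t_i\not\equiv\pm t_j$ for $i\ne j$. For any $x_1,\dots,x_D,h_1,\dots,h_J\in\M$, there is a derivation with
\[
\delta\theta_j=x_j,\qquad \delta\varphi(t_i)=\varphi'(t_i)\,\delta t_i,\qquad \delta\Phi(t_i)=\varphi(t_i)\,\delta t_i+h_i
\qquad\text{for all } i,j.
\]
\end{Lem}

\begin{proof}
Let $\Omega$ be the space of K\"ahler differentials of $\M$ over $\C$, and let $d$ be the algebraic exterior derivative. We use two standard facts \citep[Chapter 16]{eisenbud95}. Derivations correspond to $\M$-linear functionals on $\Omega$. Elements of $\M$ are algebraically independent over $\C$ if and only if their differentials are linearly independent over $\M$.

Put $y_i=\Phi(t_i)$, $f_i=\varphi(t_i)$, and
\[
\omega_i=\frac{df_i}{f_i}+t_i\,dt_i,\qquad \zeta_i=dy_i-f_i\,dt_i-y_i\,\omega_i .
\]
Direct calculation gives $d\omega_i=0$ and $d\zeta_i=\omega_i\wedge\zeta_i$. We want a functional with $d\theta_j\mapsto x_j$, $\omega_i\mapsto0$, and $\zeta_i\mapsto h_i$. The ordinary partial derivatives $\partial_j$ annihilate all $\omega_i$ and $\zeta_i$ and are dual to the $d\theta_j$. It therefore suffices to show that the $\zeta_i$ are linearly independent over $\M$ modulo the $\omega_i$.

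\emph{Step 1: reduction to constant coefficients.} Let $V$ be the $\C$-span of the $\omega_i$ and $\zeta_i$. Write $\iota$ for contraction. The Lie derivative $\mathcal L_j=\iota_{\partial_j}d+d\iota_{\partial_j}$ vanishes on $V$, so $\mathcal L_j(f\alpha)=(\partial_jf)\alpha$ for $f\in\M$ and $\alpha\in V$. Suppose that a $\C$-basis of $V$ satisfies a linear relation over $\M$. Take a shortest one, with one coefficient equal to 1. Applying $\mathcal L_j$ gives a shorter relation, so every coefficient has all its partial derivatives zero and is constant. This is a contradiction.

Thus a $\C$-basis of $V$ is independent over $\M$. It remains to show that if $\sum_i a_i\zeta_i$ lies in the $\C$-span of the $\omega_i$, with $a_i\in\C$, then all $a_i$ vanish.

\emph{Step 2: separating the relation.} If $q$ is a nonconstant real-valued analytic function, then $q$ and $e^q$ are algebraically independent, because $q$ takes an interval of values. Hence $\omega_i\ne0$, and $\omega_i=\omega_j$ only if $t_i^2-t_j^2$ is constant.

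Choose a linear functional $\chi:V\to\C$ such that the numbers $\mu_i=\chi(\omega_i)$ are nonzero, and are equal only when the $\omega_i$ are equal. By Step 1, $\chi$ extends $\M$-linearly to $\Omega$. Choose $c_i\in\C$ so that $\chi$ vanishes on $\tilde\zeta_i=\zeta_i-c_i\omega_i$. The $\C$-linear operator $\iota_\chi d$ sends $\omega_i$ to 0 and $\tilde\zeta_i$ to $\mu_i\tilde\zeta_i$. Splitting the relation into eigenspaces gives
\begin{equation}\label{eq:class}
\sum_{i\in I}a_i\tilde\zeta_i=0
\end{equation}
for each class $I$ of indices with a common $\omega_i$.

\emph{Step 3: one class.} For $i\in I$, write $t_i^2=2(z-z_i)$, where $z$ is a fixed nonconstant function and the $z_i$ are constants. They are distinct because $t_i\not\equiv\pm t_j$. Then $f_i=C_ie^{-z}$ with nonzero constants $C_i$, and $dt_i=dz/t_i$. Put
\[
\psi=e^{z}\sum_{i\in I}a_i(y_i+c_i),\qquad G=\sum_{i\in I}\frac{a_iC_i}{t_i}.
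\]
Equation \eqref{eq:class} becomes $d\psi=(\psi+G)\,dz$ in $\Omega$. So $\psi$ is algebraic over $\C(z)$. Regard $z$, $\psi$, and the $t_i$ as meromorphic functions on the compact Riemann surface of the field that they generate. They satisfy
\[
\frac{d\psi}{dz}-\psi=G .
\]
Above a finite point $z_0$, we have $G=O(|z-z_0|^{-1/2})$, while a pole of $\psi$ would make the left side grow faster than $|z-z_0|^{-1}$. Above infinity, $G\to0$, while a pole of $\psi$ would make the left side asymptotic to $-\psi$. Hence $\psi$ has no poles and is constant, and so is $G$. But $G$ is unbounded above $z_i$ if $a_i\neq0$. Therefore all $a_i$ vanish.
\end{proof}

\section*{Common Steps for Theorems 1(a) and 2(a)}

\paragraph{An analytic family of rivals.}
Drop the constraint $\sum_kw_k=1$. The conclusions are invariant under scaling all weights, so this does not affect statements about almost all parameters. Put $N=SL$. The true parameter $\theta$ now ranges over an open subset of $\R^D$, and the rival parameter $\theta'$ over an open subset of $\R^{D+\Delta}$, where
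\[
D=3K+2S+L-5,\qquad
\Delta=\begin{cases}L-S&\text{for a rival in }M_1(K),\\0&\text{for a rival in }M_0(K).\end{cases}
\]
By \eqref{eq:count}, the hypothesis of either theorem is $D+\Delta<N$. In particular, $K<N/3$.

There are finitely many label orders, so we fix them in both models and take the true ones to be the identity. Write $P(\theta)$ and $P'(\theta')$ for the two tables. The set $\{(\theta,\theta'):P(\theta)=P'(\theta')\}$ is real analytic. Every real analytic set is a countable union of analytic submanifolds, by \L ojasiewicz's structure theorem \citep[Chapter 6]{krantz02}. By Sard's theorem, almost every $\theta$ is a regular value of the projection from each of these submanifolds. For such $\theta$, \emph{every} rival extends to an analytic function $\theta'(\cdot)$ on a connected neighborhood $U$ of $\theta$, with
\begin{equation}\label{eq:same}
P(\theta)=P'(\theta'(\theta))\qquad\text{on }U.
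\end{equation}
We study one such family. Tables are regarded as vectors in $\M^N$, and their spans and dimensions are taken over $\M$.

\paragraph{Arguments and matches.}
The true model evaluates $\Phi$ at the \emph{first-stage arguments} $\eta_s-u_k$, $s<S$, and the \emph{second-stage arguments} $\gamma_\ell-\beta_s-v_k$, $\ell<L$. These are $K(N-1)$ nonzero linear forms in $\theta$, distinct up to sign. The rival also has a list of $K(N-1)$ arguments, which are linear forms in $\theta'$. As functions on $U$, they may be constant or repeated, and we count them with multiplicity. A true argument $t$ and a rival argument $t'$ are \emph{matched} if $t'\equiv\epsilon_{t'}t$ on $U$ with $\epsilon_{t'}=\pm1$. A rival argument has at most one match.

Let $Q_k$ be the table with entries $P(X=s,Y=\ell,Z=k)$, and put $A_{sk}=P(X=s\mid Z=k)$. Let $R_{sk}$ be the table whose row $s$ is $P(Y=\cdot\mid X=s,Z=k)$ and whose other rows vanish. Then $Q_k=w_k\sum_sA_{sk}R_{sk}$. Let $E_{s\ell}$ be the unit tables, and put $H_{s\ell}=E_{s\ell}-E_{s,\ell+1}$.

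The table $P$ is a polynomial in the $w_k$ and the $\Phi(t)$. Its formal partial derivative with respect to $\Phi(t)$ is
\begin{equation}\label{eq:partial}
P_t=\begin{cases}
w_k(R_{sk}-R_{s+1,k})& t=\eta_s-u_k,\\
w_kA_{sk}H_{s\ell}& t=\gamma_\ell-\beta_s-v_k .
\end{cases}
\end{equation}
Define $P'_{t'}$ in the same way for the rival, with one formal variable for each entry of its list. Writing $\nabla P'$ for the Jacobian in $\theta'$, let
\[
W=\big\{\nabla P'(\theta')\,x:\ x\in\M^{D+\Delta},\ t'(x)=0\text{ for every matched }t'\big\}.
\]

\begin{Lem}\label{lem:W}
If the matched true arguments have rank $r$, then $\dim W\le D+\Delta-r<N$. Moreover, $W$ contains every $Q_k$ and, for every true argument $t$, the table
\[
J_t=P_t-\sum_{t'\text{ matched to }t}\epsilon_{t'}P'_{t'} .
\]
\end{Lem}

\begin{proof}
Composition with $\theta'(\cdot)$ maps the span of the matched rival forms onto that of the matched true forms. So the former have rank at least $r$, which gives the bound.

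Apply Lemma \ref{lem:ax} to the true arguments together with one representative, up to sign, of each nonconstant unmatched rival argument. Take $h=0$ for these representatives. Let $\delta$ vanish on all coordinates of $\theta$ other than the weights. The values $\delta w_k$, and the values $h_t$ for true $t$, remain arbitrary. Since $\Phi(-t)=1-\Phi(t)$, every rival argument satisfies
\[
\delta\Phi(t')=\varphi(t')\,t'(\delta\theta')+\begin{cases}\epsilon_{t'}h_t&\text{if $t'$ is matched to $t$},\\0&\text{if $t'$ is unmatched.}\end{cases}
\]
For a matched argument, $t'(\delta\theta')=\pm\delta t=0$. Applying $\delta$ to \eqref{eq:same} now gives
\[
\sum_k\frac{\delta w_k}{w_k}Q_k+\sum_th_tJ_t=\nabla P'(\theta')\,\delta\theta'\in W.\qedhere
\]
\end{proof}

\paragraph{Bounds on the dimension of $W$.}
Put $m=\dim W-K$. Call a pair $(s,\ell)$ with $\ell<L$ \emph{free} if at least one of its $K$ second-stage arguments is unmatched. In that case $H_{s\ell}\in W$. Let $g$ be the number of free pairs.

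The matched first-stage arguments are the edges of a bipartite graph on the $S-1$ thresholds and the $K$ states. Call a state \emph{loose} if it is isolated in this graph. Let $a$ be the number of loose states, and let $j+1$ be the number of other components. Then $0\le j\le S-2$. Every state has at least $j$ unmatched first-stage arguments, and a loose state has $S-1$. If $k$ is loose, then $W$ contains all $R_{sk}$, because it contains their successive differences and $\sum_sA_{sk}R_{sk}$, where $\sum_sA_{sk}=1$.

\begin{Lem}\label{lem:low}
The following hold.
\begin{itemize}
\item[(i)] $m\ge(S-1)a$.
\item[(ii)] If some state has $i\ge0$ unmatched first-stage arguments, then $m\ge g+i$.
\item[(iii)] If two distinct states have $i$ and $i'$ of them, then $m\ge i+i'$.
\item[(iv)] If $m=0$, every nonzero table in $W$ has fewer than $K$ zero entries.
\item[(v)] Let $\Sigma\subset W$ be spanned by tables whose entries lie in a field generated over $\C$ by $\rho$ elements. If $\dim W+L+\rho\le N$, then $m\ge\dim\Sigma+a$.
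\end{itemize}
\end{Lem}

\begin{proof}
By Lemma \ref{lem:ax}, a derivation can take arbitrary values on the $KN$ functions $w_k$ and $\Phi(t)$, with $t$ a true argument. They are therefore algebraically independent. The $KN$ entries of $Q_1,\dots,Q_K$ generate the same field, so they too are algebraically independent. In particular, all $K\times K$ minors of the $N\times K$ matrix $(Q_1,\dots,Q_K)$ are nonzero. This proves (iv).

Say that a subspace is defined over a subfield if it is spanned by tables with entries in that subfield. A table in such a subspace has transcendence degree over the subfield at most the dimension of the subspace. Hence $Q_k$ lies in no proper subspace defined over the field generated by the entries of the other $Q$'s. Since $W$ is proper, we obtain the following rule. If $C\subset W$ is defined over the field generated by the entries of the $Q_k$ with $k\in I$, then each remaining $Q_k$ adds a dimension, and so
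\[
m\ge\dim C-|I|.
\]
For (i), use the $R_{sk}$ of the loose states. They span $S\min(a,L)$ dimensions, and $a<L$ because $W$ is proper. For (ii), use $Q_k$, the $i$ differences $R_{sk}-R_{s+1,k}$, and the $g$ tables $H_{s\ell}$. The first $i+1$ have independent vectors of row sums, and the last $g$ are independent with zero row sums. For (iii), the $2S$ tables $R_{sk},R_{sk'}$ are independent, so the two states supply $i+i'+2$ dimensions.

For (v), start from $\Sigma$ and go through the states in order, adding $Q_k$, or all the $R_{sk}$ if $k$ is loose. Let $C\subset W$ be the span just before state $k$. It is defined over the field generated by the $\rho$ given elements and the entries of $Q_1,\dots,Q_{k-1}$. Over this field, $Q_k$ has transcendence degree at least $N-\rho\ge\dim W+L$. So $Q_k\notin C$, and hence $\dim C<\dim W$. It follows that $Q_k$ does not even lie in the sum of $C$ and the $L$-dimensional space of tables supported on any one row. If $k$ is loose, choose $s$ with $R_{sk}\notin C$. Then $R_{sk}$ and $Q_k$ are independent modulo $C$. Thus every state adds at least one dimension, and a loose state adds at least two.
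\end{proof}

\begin{Lem}\label{lem:up}
$m\le a+j+\tfrac25g+\Delta$.
\end{Lem}

\begin{proof}
Suppose first that all $S(L-1)$ pairs are free. Lemmas \ref{lem:W} and \ref{lem:low}(ii) give $K+S(L-1)\le D+\Delta<N$. So $K\le S-1$, and then $S(L-1)\le4S+L-7+\Delta$. For $\Delta=0$ this says $(S-1)(L-5)+2\le0$. For $\Delta=L-S$ it says $(S-2)(L-4)\le1$. Both are false.

Hence some pair is not free. The pairs that are not free are the edges of a spanning subgraph of the complete bipartite graph $\mathsf K_{S,L-1}$. Let it have $q+1$ components. Recall that the differences along the edges of a graph have rank equal to the number of vertices minus the number of components. The span of the matched second-stage arguments contains all $v_k-v_1$, and it contains $\gamma_\ell-(\beta_s+v_1)$ for each edge $(s,\ell)$. It therefore has codimension at most $q$ in the span of all second-stage arguments. Likewise, the matched first-stage arguments have codimension $a+j$ in the span of all first-stage arguments. The two stages involve disjoint coordinates and have total rank $D-K$. Lemma \ref{lem:W} thus gives $m\le a+j+q+\Delta$.

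Every spanning tree of $\mathsf K_{S,L-1}$ contains at least $q$ free pairs. By symmetry, a uniformly random spanning tree contains a given edge with probability
\[
\frac{S+L-2}{S(L-1)}=1-\Big(1-\frac1S\Big)\Big(1-\frac1{L-1}\Big)\le\frac25 .
\]
Taking expectations gives $q\le\frac25g$.
\end{proof}

\section*{Proof of Theorem 1(a)}

Let the rival belong to $M_1(K)$. We show that no family \eqref{eq:same} exists. Since $\Delta=L-S$ and $j\le S-2$, Lemma \ref{lem:up} gives
\begin{equation}\label{eq:upper}
m\le a+L-2+\tfrac25g .
\end{equation}

\emph{Step 1: $W$ contains many sparse tables.} Call a pair $(s,\ell)$ \emph{simple} if it is not free and one of its arguments has exactly one match, that match being a second-stage argument of the rival. The rival's second stage moves mass within a column. So for each simple pair, Lemma \ref{lem:W} provides a table
\begin{equation}\label{eq:sparse}
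T_{s\ell}=H_{s\ell}-\kappa\,(E_{s_1\ell'}-E_{s_2\ell'})\in W,
\end{equation}
where $\kappa\in\M$, $s_1\ne s_2$, and $\ell'$ depend on the pair. It is nonzero, as its column sums show. Let $b$ be the number of simple pairs.

Give weight 2 to each of the rival's $K(L-1)$ first-stage arguments and weight 1 to each of its $KL(S-1)$ second-stage arguments. The matches of a simple pair have total weight at least $K$. Those of a pair that is neither free nor simple have total weight at least $2K$. Therefore
\[
b+2\{S(L-1)-g-b\}\le2(L-1)+L(S-1),
\]
that is, $b+2g\ge(S-1)(L-2)$.

Equality would force every rival argument to be matched. Then $\dim W\le K$ by the definition of $W$, so $m=g=0$ and $b>0$. The table \eqref{eq:sparse} has at least $N-4\ge K$ zero entries, contradicting Lemma \ref{lem:low}(iv). The inequality is thus strict, and $S\ge5$ gives
\begin{equation}\label{eq:b}
b/4>L-2-g/2 .
\end{equation}

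\emph{Step 2: a quarter of them are independent.} Order the cells row by row, taking the rows in uniformly random order. Toss one independent fair coin to decide whether all rows are read from left to right or from right to left. The \emph{pivot} of a pair $(s,\ell)$ is the later of the cells $(s,\ell)$ and $(s,\ell+1)$. Distinct pairs have distinct pivots, and the last nonzero entry of $H_{s\ell}$ is at its pivot.

The last nonzero entry of $T_{s\ell}$ is at its pivot with probability at least $1/4$. If $s\notin\{s_1,s_2\}$, it suffices that row $s$ comes after the other two, which has probability $1/3$. If, say, $s=s_1$, it suffices that row $s$ comes after row $s_2$ and that $(s,\ell')$ strictly precedes the pivot. These are independent events of probability $1/2$.

So in some ordering, at least $b/4$ of the $T_{s\ell}$ end at their pivots. Together with the $g$ tables $H_{s\ell}$ of the free pairs, they are linearly independent.

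\emph{Step 3: the contradiction.} Let $\rho$ be the least nonnegative integer exceeding $L-2-\frac35g$. By \eqref{eq:b}, we can select $\rho$ of these $T_{s\ell}$. Let $\Sigma$ be their span together with the $H_{s\ell}$ of the free pairs. It is defined over the field generated by $\rho$ coefficients $\kappa$, and
\[
\dim\Sigma=g+\rho>L-2+\tfrac25g .
\]
Lemma \ref{lem:low}(v) then contradicts \eqref{eq:upper}, provided that $K+m+L+\rho\le N$.

To check this, combine \eqref{eq:upper} with $a\le m/4$ from Lemma \ref{lem:low}(i) to get $m\le\frac43(L-2)+\frac8{15}g$. If $\rho=0$, the bound $g\le m$ yields $m\le\frac{20}7(L-2)$. If $\rho>0$, then $\rho\le L-1-\frac35g$, so $m+\rho\le\frac43(L-2)+L-1$. In both cases $m+\rho\le3L-5$. Finally, $S\ge5$ gives
\[
K<1+\tfrac13(S-2)(L-1)\le1+(S-4)L .
\]
Hence $K+m+L+\rho<N$, as required. \qed

\section*{Proof of Theorem 2(a)}

Let the rival belong to $M_0(K)$, so that $\Delta=0$, and let $K\ge2$.

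\emph{Step 1: every argument is matched.} Suppose that $a\ge1$, and put $x=m-(S-1)$. Lemma \ref{lem:low}(i) and (ii) give $a-1\le x/4$ and $0\le g\le x$. By Lemma \ref{lem:up},
\[
x\le(a-1)+(j-S+2)+\tfrac25g\le\tfrac14x+\tfrac25x .
\]
Hence $x=g=0$, $a=1$, and $j=S-2$. Lemma \ref{lem:low}(iii), applied to the loose state and any other state, gives $m\ge S-1+j$. This contradicts $x=0$.

So $a=0$. Now $g+j\le m\le j+\frac25g$ forces $g=0$, and $2j\le m\le j$ forces $j=m=0$. By Lemma \ref{lem:low}(ii), no first-stage argument is unmatched. Thus all true arguments are matched. The two lists have the same length, so the matching is a bijection.

\emph{Step 2: the joint distributions agree.} Let $t=\gamma_\ell-\beta_s-v_k$, and let $t'$ be its match. By \eqref{eq:partial}, $J_t$ is supported on at most three rows. It has at least $(S-3)L\ge2N/5>K$ zero entries, so it vanishes by Lemma \ref{lem:low}(iv). That is,
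\begin{equation}\label{eq:match}
w_kA_{sk}H_{s\ell}=\epsilon_{t'}P'_{t'} .
\end{equation}
A first-stage $P'_{t'}$ has $2L$ nonzero entries. Hence $t'$ is a second-stage argument for row $s$, and the labels $\ell$ and $\ell+1$ are adjacent in the rival order $\sigma'$. As this holds for every $\ell$, the order $\sigma'$ is the identity or its reverse. Reversing the order and negating the second-stage arguments leaves \eqref{eq:two} unchanged, so we may take $\sigma'$ to be the identity.

Positivity in \eqref{eq:match} now gives $\epsilon_{t'}=1$, and for some rival state $k'$,
\[
\gamma_\ell-\beta_s-v_k=\gamma'_\ell-\beta'_s-v'_{k'},\qquad w_kA_{sk}=w'_{k'}A'_{sk'} .
\]
For fixed $(s,\ell)$, the map $k\mapsto k'$ is a bijection, and $v'_{k'}-v_k$ does not depend on $k$. At a point of $U$ where the $v_k$ are distinct, it is therefore the unique order-preserving bijection from the $v$'s to the $v'$'s. So it does not depend on $(s,\ell)$. The two displayed identities then give $Q'_{k'}=Q_k$ throughout $U$.

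The causal effect is a function of the $Q_k$, so it is identified. A rival obtained from $M_0(K-1)$ by splitting a state has two equal coefficients $v'$, which is impossible when the $v_k$ are distinct.

\emph{Step 3: the order of $X$.} The rival's first-stage arguments must now be matched to true first-stage arguments. Fix $k$ and $1\le i<S$. Since $A'_{sk'}=A_{sk}$, the sum $\sum_{\pi'(s)\le i}A_{sk}$ equals $\sum_{s\le s_0}A_{sk_0}$ or $\sum_{s>s_0}A_{sk_0}$ on $U$, for some $s_0$ and $k_0$. By algebraic independence, all affine relations among the $A_{sk}$ follow from $\sum_sA_{sk}=1$. Hence $k_0=k$, and $\{s:\pi'(s)\le i\}$ is an initial or a final segment of $\{1,\dots,S\}$. These proper subsets are nested, so $\pi'$ is the identity or its reverse. \qed

\section*{Proof of Theorems 1(b) and 2(b)}

\begin{Lem}\label{lem:cover}
Let $p,q\ge2$ and $\varepsilon\in\{0,1\}$. The edges of $\mathsf K_{p,q}$, with $\varepsilon$ pendant edges attached, can be covered by $\lceil(pq+\varepsilon)/3\rceil$ walks of length three.
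\end{Lem}

\begin{proof}
The graph $\mathsf K_{3,2}$ has an Euler trail, which splits into two such walks. The graph $\mathsf K_{3,3}$, with vertices $r_i,c_i$ indexed modulo 3, splits into the three walks $c_{i+1}r_ic_ir_{i+1}$. Hence $\mathsf K_{3,q}$ splits into $q$ walks for every $q\ge2$. If 3 divides $p$ or $q$, this proves the lemma, using one more walk for a pendant edge. Otherwise, remove groups of three vertices from one side at a time until $p,q\in\{2,4\}$, keeping the vertex that carries the pendant edge. The removed edges split exactly into walks of length three. The remaining graph is connected and has at most two vertices of odd degree. Cut an Euler trail of it into pieces of length three, extending the last piece if necessary.
\end{proof}

\begin{Lem}\label{lem:full}
Let $\mathcal B_0=\R^S$ and $\mathcal B_1=\{\beta\in\R^S:\beta_1=\beta_2\}$. Suppose that $3(K-1)\ge(S-1)(L-2)+\varepsilon$, where $\varepsilon\in\{0,1\}$. Then some parameter $\theta^*$ of $M_0(K)$ has $\beta=0$ and the following property: every probability table near $P(\theta^*)$ is given by $M_0(K)$ with $\beta\in\mathcal B_\varepsilon$.
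\end{Lem}

\begin{proof}
Take the label orders to be the identity. Drop the constraint on the sum of the weights, and restore the redundant parameters $\eta_1,\gamma_1,\beta_1$. It suffices to find a point with $\beta=0$ where the Jacobian of the model restricted to $\beta\in\mathcal B_\varepsilon$ has rank $N$. Rescaling the weights preserves this rank, and the submersion theorem then applies.

At $\beta=0$, the table is $\sum_kw_kA_k\otimes B_k$, where $A_k\in\R^S$ and $B_k\in\R^L$ are the distributions of $X$ and $Y$ given $Z=k$. Let $\dot A_k$ and $\dot B_k$ be their derivatives in $u_k$ and $v_k$. Divide the Jacobian columns for $u_k$ and $v_k$ by $w_k$. Then set $w_1=1$ and let the other weights tend to zero. The limiting columns span
\begin{equation}\label{eq:span}
\R^S\otimes B_1+A_1\otimes\R^L+(A_1\circ\mathcal B_\varepsilon)\otimes\dot B_1+\sum_{k=2}^K\mathrm{span}\{\dot A_k\otimes B_k,\,A_k\otimes B_k,\,A_k\otimes\dot B_k\},
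\end{equation}
where $\circ$ is the entrywise product. The first two terms come from the thresholds and $w_1$, and the third comes from $\beta$. If \eqref{eq:span} is all of $\R^N$, the Jacobian has rank $N$ for small positive $w_2,\dots,w_K$.

The arguments $t=\eta_s-u_k$ and $t=\gamma_\ell-v_k$ have linearly independent squares, since each square contains its own cross term. Distinct monomials in the $\varphi(t)$ are thus multiples of exponentials of distinct quadratic forms, and these are linearly independent. So the $\varphi(t)$ are algebraically independent. Lemma \ref{lem:ax}, with $\delta\theta=0$, shows that the $\Phi(t)$ are algebraically independent over them. Consequently, the attainable tuples $(A_k,\dot A_k,B_k,\dot B_k)_{k\le K}$ are Zariski dense among all tuples of vectors with coordinate sums $1,0,1,0$. That \eqref{eq:span} is all of $\R^N$ means that some minor, a polynomial in the tuple, is nonzero. It is therefore enough to exhibit one such tuple, attainable or not.

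Take $A_1$ and $B_1$ positive and $\dot B_1\ne0$. Modulo the first two terms of \eqref{eq:span}, the space of tables is $(\R^S/\R A_1)\otimes(\R^L/\R B_1)$. For $k\ge2$, the images of $A_k,\dot A_k,B_k,\dot B_k$ in these quotients can be chosen freely. Choose bases $r_1,\dots,r_{S-1}$ and $c_1,\dots,c_{L-1}$ of the quotients so that $c_{L-1}$ is the image of $\dot B_1$ and $r_{1+\varepsilon},\dots,r_{S-1}$ span the image of $A_1\circ\mathcal B_\varepsilon$.

The basis tensors $r_i\otimes c_{i'}$ not supplied by the third term of \eqref{eq:span} are the edges of $\mathsf K_{S-1,L-2}$ with $\varepsilon$ pendant edges. By Lemma \ref{lem:cover}, they are covered by $K-1$ walks of length three. Assign one walk to each $k\ge2$, and take its successive vertices, starting at the end of type $r$, as the images of $\dot A_k,B_k,A_k,\dot B_k$. The last term of \eqref{eq:span} then supplies every remaining basis tensor.
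\end{proof}

For Theorem \ref{thm:dir}(b), apply Lemma \ref{lem:full} with $\varepsilon=0$ and with $X$ and $Y$ exchanged. It shows that $M_1(K)$ gives every table in a neighborhood of some purely confounded table. That table also belongs to $M_0(K)$. The preimage of the neighborhood in the parameter space of $M_0(K)$ is the required open set.

For Theorem \ref{thm:eff}(b), apply Lemma \ref{lem:full} with $\varepsilon=1$. Consider the nonempty open set of parameters near $\theta^*$ with $\beta_1\ne\beta_2$. For these, the interventions $\doo(X=1)$ and $\doo(X=2)$ give different distributions of $Y$, because $\Phi$ is strictly increasing. Each of them has a rival with the same table and $\beta'_1=\beta'_2$, under which the two distributions are equal. \qed

\section*{Proof of Theorem 3}

Let $P$ be the true table and $\hat P$ the empirical one. The estimator minimizes $n\,\mathrm{KL}(\hat P\|P_\theta)+k\log n$. Comparing it with the true parameter gives
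\[
n\,\mathrm{KL}(\hat P\|P_{\hat\theta})+\hat K\log n\le n\,\mathrm{KL}(\hat P\|P)+K\log n .
\]
The term $n\,\mathrm{KL}(\hat P\|P)$ is at most Pearson's statistic, so it is bounded in probability. Hence $\hat K\le K$ with probability tending to one, and $P_{\hat\theta}\to P$ in probability by Pinsker's inequality.

By Theorems \ref{thm:dir}(a) and \ref{thm:eff}(a), the finitely many compact sets $\Theta_{i,k}$ with $k\le K$ and $(i,k)\ne(0,K)$ have images at positive distance from $P$. This proves the first claim. By compactness of $\Theta_{0,K}$, the distance from $\hat\theta$ to $\{\theta\in\Theta_{0,K}:P_\theta=P\}$ tends to zero in probability. The causal effect is continuous, and it is constant on this set. For $K\ge2$ this is Theorem \ref{thm:eff}(a), and for $K=1$ the effect is $P(Y\mid X)$. This proves the second claim. \qed

\section*{Proof of Theorem 4}

Besides analyticity, symmetry, and positivity of the density, the proofs used two properties of $\Phi$: the derivations in Lemmas \ref{lem:W} and \ref{lem:low}, and the Zariski density in Lemma \ref{lem:full}. We supply both by treating $\xi$ as additional coordinates, shared by the two models. Write $p_\xi(t)=t+\sum_j\xi_jt^{2j+1}$.

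For almost all $(\theta,\xi)$, Sard's theorem extends every rival to an analytic family $\theta'(\theta,\xi)$. Let $t_i$ run through the arguments of both models that are not identically zero, taking one from each class up to sign. There are fewer than $2KSL$ of them. An identically zero argument gives the constant $1/2$ and can be ignored. A derivation $\delta=\sum_jx_j\,\partial/\partial\theta_j+\sum_j\lambda_j\,\partial/\partial\xi_j$, with coefficients in $\M$, satisfies
\[
\delta F_\xi(t_i)=F_\xi'(t_i)\,\delta t_i+F'(p_\xi(t_i))\sum_j\lambda_jt_i^{2j+1}.
\]
The $t_i^2$ are distinct nonzero elements of $\M$. By Vandermonde's determinant, the last term can be given any prescribed values $h_i$. These are the derivations needed in Lemmas \ref{lem:W} and \ref{lem:low}. Both parts (a) thus hold for almost all $(\theta,\xi)$, and by Fubini's theorem they hold as stated for almost all $\xi$. Theorem \ref{thm:cons} follows as before.

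For parts (b), fix a parameter with $\beta=0$ whose $K(S+L-2)$ arguments $\eta_s-u_k$ and $\gamma_\ell-v_k$ have distinct nonzero absolute values. By Hermite interpolation in $t^2$, the affine map sending $\xi$ to the values of $p_\xi$ and $p'_\xi$ at these arguments has full rank. So the values of $F_\xi$ and $F'_\xi$ there fill an open set as $\xi$ varies. The minor in the proof of Lemma \ref{lem:full} is therefore a nonzero analytic function of $\xi$, and it vanishes only on a null set. \qed

\end{document}
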